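# A Sharp $d(d+3)/2$ Parameter Limit for the Stability of KL Divergence in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an exponential family of reference distributions can be if the Kullback–Leibler (KL) divergence is to be uniformly stable under perturbations of the reference. Gaussian references on $\mathbb R^d$, which have $d(d+3)/2$ parameters, are known to be stable at rate $\sqrt\epsilon$. We consider full exponential families on a $d$-dimensional manifold whose statistics embed the manifold and include a coercive function. With more than $d(d+3)/2$ parameters, the worst-case change in KL divergence is infinite for every $\epsilon>0$, whatever the carrier measure of full support. For $d\ge2$, exactly $d+1$ systems of statistics attain the limit, ranging from the Gaussian to the Bingham statistics. On $\mathbb R^d$ only the Gaussian statistics do so, up to an invertible change of variables. For smooth families that need not be exponential, we show that a dimension-free stability constant allows only $O(d^2)$ parameters, up to a logarithmic smoothness factor.

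## I. Introduction

KL divergence is a standard loss for fitting probabilistic models, but it has no triangle inequality. Two references can be very close while a third distribution is near one and far from the other. An argument that replaces a reference by a nearby one therefore needs a hypothesis on the references.

Gaussianity is such a hypothesis. Zhang *et al.* [2] proved a relaxed triangle inequality for three Gaussians, and Xiao *et al.* [3] found its sharp form. Motivated by out-of-distribution detection with flow-based models [4], Pan *et al.* [1] allowed one distribution $P$ to be non-Gaussian. They showed that $\mathrm{KL}(\mathcal N_1\Vert\mathcal N_2)\le\epsilon$ implies
$$|\mathrm{KL}(P\Vert\mathcal N_1)-\mathrm{KL}(P\Vert\mathcal N_2)|=O(\sqrt\epsilon),$$
proved this rate optimal, and proposed non-Gaussian reference families as future work.

Their proof expands the log-density ratio in the sufficient statistics and bounds the coefficients. Every exponential family has such an expansion, so one might expect richer families to be stable, perhaps at a slower rate.

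**Research Question.** *How many parameters can a uniformly stable exponential family on a $d$-dimensional space have, and which families attain the maximum?*

We show that the Gaussian family already has the maximum number. Our contributions are the following.

1. Under two assumptions on the statistics, a family with more than $d(d+3)/2$ parameters has no uniform stability bound at any rate. If its parameter space is open, even the relaxed triangle inequality among its own members fails.
2. For $d\ge2$, we classify the statistics of stable families with exactly $d(d+3)/2$ parameters, and show that every case occurs.
3. For general smooth families through a Gaussian, we bound the stability constant from below in terms of the number of parameters.

Section II discusses earlier work, and Section III states the problem. Section IV contains the results. Section V gives examples, and Section VI concludes. The lemmas are proved in the Appendix.

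## II. Related Work

**Stability of KL Divergence.** The results in [1]–[3] concern Gaussian references. The weak triangle inequality for Rényi divergences [5] applies to arbitrary references, but needs a divergence of higher order between them.

**Self-Concordance.** Our first lemma relates stability to self-concordance of the log-partition function, and uses standard estimates of Nesterov and Nemirovskii [6]. Bubeck and Eldan [7] proved self-concordance for linear tilts of the uniform measure on a convex body, which have $d$ parameters. Liu *et al.* [8] studied a parameter-dependent variant for one-parameter families. These works give sufficient conditions. We know of no earlier bound on the number of parameters.

**Tight Immersions.** Suppose a closed $d$-manifold is smoothly immersed in $\mathbb R^D$, lies in no hyperplane, and is cut by each hyperplane into at most two pieces. Kuiper showed that $D\le d(d+3)/2$ [9]. For $d\ge2$, equality forces the Veronese embedding up to a projective map, by Kuiper for surfaces and Little and Pohl [10] in general. Our theorem is a statistical counterpart, and the idea of counting second derivatives at an extreme point is Kuiper's. These theorems do not apply directly here. Our manifold may be noncompact, and stability initially gives information only at certain extreme points. We therefore prove the rigidity statement in full.

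## III. Background and Research Problem

Let $\mathcal X$ be a connected smooth $d$-manifold without boundary, for example an open connected subset of $\mathbb R^d$. Smooth means $C^\infty$. Let the *carrier* $\nu$ be any $\sigma$-finite Borel measure with full support. Let $t:\mathcal X\to\mathbb R^D$ be smooth, with $1,t_1,\dots,t_D$ linearly independent. Their span is denoted by $W$, and its elements are called *statistics*. Put
$$\Theta=\Big\{\theta:\int e^{\theta^\top t}d\nu<\infty\Big\},\qquad Q_\theta\propto e^{\theta^\top t}\nu,\qquad \mathcal E=\{Q_\theta:\theta\in\Theta\}.$$
We suppose that $\Theta$ has nonempty interior. A function is *proper* if all its sublevel sets are compact.

**Assumption 1.** The map $t$ is an injective immersion.

**Assumption 2.** Some statistic is proper.

Both hold on $\mathbb R^d$ when the coordinates and $\|x\|^2$ are statistics. Assumption 2 is automatic on compact spaces.

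We use three standard facts. The first is the Gibbs formula
$$\log\mathbb E_Qe^g=\sup_P\{\mathbb E_Pg-\mathrm{KL}(P\Vert Q)\}.\tag{1}$$
For the second, let $Q_1$ have an interior parameter, and let $Q_2\propto e^sQ_1$ with $s\in W$ and $\mathbb E_{Q_1}s=0$. Then $\mathrm{KL}(Q_1\Vert Q_2)=\log\mathbb E_{Q_1}e^s$. If $\mathrm{KL}(P\Vert Q_1)<\infty$, every statistic is $P$-integrable, and
$$\mathrm{KL}(P\Vert Q_2)-\mathrm{KL}(P\Vert Q_1)=\mathrm{KL}(Q_1\Vert Q_2)-\mathbb E_Ps.\tag{2}$$
Third, if $\Theta$ is open, the means $\mathbb E_{Q_\theta}t$ are exactly the interior points of the closed convex hull of $t(\mathcal X)$ [12, Theorem 3.6].

Define
$$\omega(C,\epsilon)=\sup|\mathrm{KL}(P\Vert Q_1)-\mathrm{KL}(P\Vert Q_2)|,$$
where $Q_1,Q_2\in\mathcal E$ satisfy $\mathrm{KL}(Q_1\Vert Q_2)\le\epsilon$, and $P$ is any distribution with $\mathrm{KL}(P\Vert Q_1)\le C$. We call $\mathcal E$ *stable* if $\omega(C,\epsilon)<\infty$ for at least one pair $C,\epsilon>0$. This allows any dependence on the dimension and on the family.

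Although the constants in [1] involve the Gaussian parameters, that result implies stability in this sense. An affine map makes $\mathcal N_1$ standard. Then (1) gives $\mathbb E_P\|X\|^2\le4C+2d\log2$, and for $\epsilon<1/12$ the relevant norms of the parameters of $\mathcal N_2$ are bounded by absolute constants. Thus [1, Theorem 1] gives $\omega(C,\epsilon)=O((d+C)\sqrt\epsilon)$.

**Research Question.** *Under Assumptions 1 and 2, how large can $D$ be for a stable family?*

## IV. Theoretical Result

**Overview.** Lemma 1 turns stability into a moment condition. Lemma 2 uses this condition to replace an average of sample points by a single point. Lemma 3 then shows that certain local minima of statistics are global, which bounds $D$. Lemma 4 describes the equality case locally, and the proof of Theorem 1 extends this description to all of $\mathcal X$.

### A. Preliminary Lemmas

The first two lemmas need neither assumption.

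**Lemma 1.** *The family $\mathcal E$ is stable if and only if $\Theta$ is open and there is $\kappa<\infty$ such that*
$$\mathbb E_Qs^4\le\kappa(\mathbb E_Qs^2)^2\quad\text{for all }Q\in\mathcal E\text{ and }s\in W\text{ with }\mathbb E_Qs=0.\tag{3}$$
*In that case, let $M>0$ satisfy $|\mathbb E_Qs^3|\le2M(\mathbb E_Qs^2)^{3/2}$ for all such $Q,s$; one choice is $M=\sqrt\kappa/2$. Then, for all $C,\epsilon>0$,*
$$\omega(C,\epsilon)\le\epsilon+(\sqrt{2\epsilon}+2M\epsilon)(\sqrt{2C}+MC).\tag{4}$$

*Proof.* See Appendix A. ∎

Thus a family is either stable at rate $\sqrt\epsilon$ or not stable at all.

**Lemma 2.** *If $\mathcal E$ is stable, there is $R\ge1$ with the following property. Let $\pi$ be a finitely supported distribution on $\mathcal X$. Let $g\in W$ satisfy $\mathbb E_\pi g<0$, and let $f_1,f_2,f_3\in W$ be nonnegative with $\mathbb E_\pi f_i>0$. Then some $x\in\mathcal X$ satisfies*
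$$g(x)<0,\qquad R^{-1}\mathbb E_\pi f_i\le f_i(x)\le R\,\mathbb E_\pi f_i\quad(i=1,2,3).$$

*Proof.* See Appendix B. The argument is modeled on randomized rounding of semidefinite relaxations [11]. ∎

When fewer functions are needed, we take $g=-1$ or $f_i=1$.

### B. Stability Makes Local Minima Global

Call $x$ a *peak point* if some proper statistic $f\ge0$ vanishes only at $x$ and has positive definite Hessian there. We call $f$ a *peak function* at $x$.

**Lemma 3.** *Let $\mathcal E$ be stable and satisfy Assumptions 1 and 2. The peak points form a nonempty open set. If a statistic has a local minimum at a peak point, that minimum is global.*

*Proof.* See Appendix C. ∎

The *2-jet* of a function at a point consists of its value, gradient and Hessian in a chart.

**Lemma 4.** *In the setting of Lemma 3, let $d\ge2$. Suppose that at every peak point the map from $W$ to the space of 2-jets is bijective. For each peak point $x_0$, there is a symmetric matrix of statistics $T=(T_{ij})_{0\le i,j\le d}$ such that:*

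1. *the entries with $i\le j$ form a basis of $W$;*
2. *near $x_0$ we have $T=zz^\top$, where $z$ is smooth and $[z]$ is a local diffeomorphism into $\mathbb{RP}^d$.*

*Proof.* See Appendix D. ∎

### C. The Parameter Limit Theorem

For $1\le p\le d+1$, let
$$\mathcal Y_p=(S^{p-1}\times\mathbb R^{d+1-p})/\{z\sim-z\},$$
and let $W_p$ consist of the quadratic forms on $\mathbb R^{d+1}$, viewed as functions on $\mathcal Y_p$. Let $\mathcal E_p$ be the family with these statistics whose carrier is surface measure times Lebesgue measure. It has $d(d+3)/2$ parameters.

The family $\mathcal E_1$ is the Gaussian family on $\mathcal Y_1=\mathbb R^d$. The family $\mathcal E_{d+1}$ is the Bingham family [13] on $\mathbb{RP}^d$. Since $\mathcal Y_p$ deformation retracts onto $\mathbb{RP}^{p-1}$, no two of these spaces are homeomorphic.

**Theorem 1.** *Let $\mathcal E$ satisfy Assumptions 1 and 2.*

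1. *If $D>d(d+3)/2$, then $\omega(C,\epsilon)=\infty$ for all $C,\epsilon>0$.*
2. *If $d\ge2$, $D=d(d+3)/2$ and $\mathcal E$ is stable, then for exactly one $p$ there is a diffeomorphism $\Phi:\mathcal X\to\mathcal Y_p$ with $W=\{f\circ\Phi:f\in W_p\}$.*

*Proof.* Suppose throughout that $\mathcal E$ is stable.

**Step 1. Bounding $D$.**

Let $x$ be a peak point with peak function $f$, and let $g\in W$ have zero 2-jet at $x$. For every real $\lambda$, the statistic $f+\lambda g$ has a local minimum of value zero at $x$. Lemma 3 gives $f+\lambda g\ge0$ everywhere. Since $\lambda$ is arbitrary, $g=0$.

The 2-jet map is therefore injective, and
$$D+1\le1+d+\frac{d(d+1)}2.$$
This proves the first assertion. From now on, assume equality and $d\ge2$. The 2-jet map is then bijective at every peak point, so Lemma 4 applies.

**Step 2. Showing that $T$ has rank one everywhere.**

Take $T$ from Lemma 4 at one peak point. Since $1\in W$, there is a symmetric matrix $J$ with $\operatorname{Tr}(JT)=1$. Let $O$ be the set of peak points having a neighborhood on which $T$ is positive semidefinite of rank one. This set is nonempty and open. We show that it is closed.

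On $O$, write $T=zz^\top$ and define the smooth map $\Phi=[z]$. For any representative $z$ of $\Phi$,
$$T=\frac{zz^\top}{z^\top Jz}.\tag{5}$$
Since $T$ is an immersion, $\Phi$ is a local diffeomorphism. Hence
$$\Omega=\{\ell\in\mathbb R^{d+1}\setminus\{0\}:\ell\perp\Phi(y)\text{ for some }y\in O\}$$
is open. For $\ell\in\Omega$, the statistic $\ell^\top T\ell$ has a local minimum of value zero at a peak point. By Lemma 3 and continuity,
$$\ell^\top T(y)\ell\ge0\qquad(y\in\mathcal X,\ \ell\in\overline\Omega).\tag{6}$$

Let $x\in\overline O$. The matrix $T(x)$ is nonzero and positive semidefinite of rank one. After a linear change of $z$, we may assume $T(x)=e_0e_0^\top$, so $J_{00}=1$. As $y\in O$ tends to $x$, we have $\Phi(y)\to[e_0]$, and thus $e_0^\perp\subset\overline\Omega$. By (6), the statistic $f=\sum_{i\ge1}T_{ii}$ is nonnegative. It vanishes at $x$.

**Step 2.1. The Hessian of $f$ at $x$ is positive definite.**

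The functions $T_{00}T_{ij}-T_{0i}T_{0j}$ vanish on the open set $O$, so all their derivatives vanish at $x$. This gives
$$dT_{ij}(x)=0\quad(i,j\ge1),\qquad \nabla^2f(x)[v,v]=2\sum_{i\ge1}dT_{0i}(v)^2.$$
If the last sum is zero, then $dT(v)=c\,e_0e_0^\top$ for some $c$. Differentiating $\operatorname{Tr}(JT)=1$ gives $c=0$, and Assumption 1 gives $v=0$.

**Step 2.2. The point $x$ is a peak point.**

Let $S$ be a limit of positive multiples of values of $T$, and suppose that $\sum_{i\ge1}S_{ii}=0$. By (6), the quadratic form of $S$ is nonnegative on $e_0^\perp$. Its trace there is zero, so it vanishes there.

Each $\ell\in\Omega\cap e_0^\perp$ is thus a local minimizer of this form, and $S\ell=0$. The set $\Omega\cap e_0^\perp$ is relatively open, and is nonempty because $d+1\ge3$. It therefore spans $e_0^\perp$, which gives
$$S=\operatorname{Tr}(JS)\,e_0e_0^\top.\tag{7}$$

If $f(y)=0$, then (7) gives $T(y)=T(x)$, so $y=x$. If $f$ were not proper, Assumption 2 would provide points $y_n$ with $f(y_n)$ bounded and $\|T(y_n)\|\to\infty$. A limit point $S$ of $T(y_n)/\|T(y_n)\|$ would have norm one and satisfy $\sum_{i\ge1}S_{ii}=\operatorname{Tr}(JS)=0$. This contradicts (7). Hence $f$ is a peak function at $x$.

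**Step 2.3. The point $x$ belongs to $O$.**

Lemma 4 at $x$ gives a matrix $T'$ equal to $z'z'^\top$ near $x$. We have $T=\mathcal L(T')$ for a linear map $\mathcal L$. The $2\times2$ minors of $\mathcal L(\zeta\zeta^\top)$ are homogeneous polynomials in $\zeta$. They vanish on a nonempty open set, because $O$ meets every neighborhood of $x$ and $[z']$ is a local diffeomorphism. So they vanish identically.

Near $x$, the matrix $T$ therefore has rank at most one and positive trace. Thus $x\in O$. By connectedness, $O=\mathcal X$.

**Step 3. Identifying the sample space.**

By (5), $\Phi$ is an injective local diffeomorphism into $\mathcal Y=\{[z]:z^\top Jz>0\}$. If $\Phi(y_n)$ converges in $\mathcal Y$, then $T(y_n)$ is bounded, so $(y_n)$ has a convergent subsequence by Assumption 2. The image of $\Phi$ is therefore open and closed.

Let $p$ be the number of positive eigenvalues of $J$. Shrinking the other eigencoordinates to zero deforms $\mathcal Y$ onto $\mathbb{RP}^{p-1}$. Thus $\mathcal Y$ is connected, and $\Phi$ is a diffeomorphism onto it.

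**Step 4. Excluding negative eigenvalues.**

Suppose $J$ has a negative eigenvalue. Choose coordinates $z=(u,v,w)$, with $u,v$ scalar, such that
$$z^\top Jz=uv+w^\top J'w,\qquad\|J'\|_{\rm op}\le1.$$
Represent points by vectors with $z^\top Jz=1$. The statistics $f_1=u^2$, $f_2=v^2$ and $f_3=1+\|w\|^2$ then satisfy $f_1f_2\le f_3^2$.

Let $\pi$ be uniform on $(n,1/n,0)$ and $(1/n,n,0)$. Lemma 2 gives a point with $f_1,f_2\ge n^2/(2R)$ and $f_3\le R$. This is impossible for large $n$.

Hence $J$ is congruent to $\operatorname{diag}(I_p,0)$, and we may take $\mathcal Y=\mathcal Y_p$. Equation (5) identifies $W$ with $W_p$. ∎

**Tightness.** Every case in Theorem 1 occurs.

**Proposition 1.** *Each $\mathcal E_p$ satisfies Assumptions 1 and 2 and is stable. For the Gaussian family,*
$$\omega(C,\epsilon)\le\epsilon+2(\sqrt\epsilon+2\epsilon)(\sqrt C+C).\tag{8}$$

*Proof.* See Appendix E. ∎

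We record (8) for use below. A sharp bound on the increase of the divergence in the Gaussian case already follows from [3] by matching moments.

### D. Corollaries

**Corollary 1 (Failure of the relaxed triangle inequality).** *Suppose Assumptions 1 and 2 hold, $\Theta$ is open and $D>d(d+3)/2$. For all $\epsilon,B>0$, there are $Q_0,Q_1,Q_2\in\mathcal E$ with*
$$\mathrm{KL}(Q_0\Vert Q_1)\le\epsilon,\qquad\mathrm{KL}(Q_1\Vert Q_2)\le\epsilon,\qquad\mathrm{KL}(Q_0\Vert Q_2)\ge B.$$

*Proof.* Write $\Delta(P)$ for the left side of (2). For triples admissible in $\omega(\epsilon,\epsilon)$ it is at least $-\epsilon$, so Theorem 1 gives such a triple with $\Delta(P)\ge2B$.

The mixture $P'=(P+Q_1)/2$ satisfies $\Delta(P')\ge B$. Its mean of $t$ is interior to the convex hull, so some $Q_0\in\mathcal E$ has the same mean. By (2), $\mathrm{KL}(Q_0\Vert Q_2)\ge\Delta(Q_0)\ge B$. Also by (2),
$$\mathrm{KL}(Q_0\Vert Q_1)=\mathrm{KL}(P'\Vert Q_1)-\mathrm{KL}(P'\Vert Q_0)\le\epsilon.\qquad∎$$

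**Corollary 2 (Characterization of Gaussian statistics).** *Let $\mathcal E$ be a stable family on $\mathbb R^d$, $d\ge2$, satisfying Assumptions 1 and 2, with $D\ge d(d+3)/2$. Then there is a diffeomorphism $\Phi$ of $\mathbb R^d$ such that the statistics are exactly the polynomials of degree at most two in $\Phi(x)$.*

*Proof.* Among the spaces $\mathcal Y_p$, only $\mathcal Y_1$ is simply connected. ∎

Up to its carrier, such a family is a fixed invertible flow with a variable Gaussian latent distribution.

### E. Beyond Exponential Families

Families such as those obtained by varying the weights of a flow are not covered by Theorem 1. The next result shows that the order $d^2$ still limits dimension-free bounds, even at a single reference.

**Theorem 2.** *Let $Q_\theta$, for $\theta$ near $0\in\mathbb R^D$, have positive densities $q_\theta$ on $\mathbb R^d$, with $Q_0=\mathcal N(0,I_d)$. Suppose*
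$$\log(q_\theta/q_0)=\theta^\top s+o(\|\theta\|)\ \text{ in }L^1(Q_0),\qquad\mathrm{KL}(Q_0\Vert Q_\theta)=\tfrac12\|\theta\|^2+o(\|\theta\|^2),$$
*where $s_1,\dots,s_D$ are smooth, centered and orthonormal under $Q_0$, and $\mathbb E_{Q_0}\|\nabla s_i\|^2\le L$ with $L\ge1$. Suppose also that*
$$|\mathrm{KL}(P\Vert Q_0)-\mathrm{KL}(P\Vert Q_\theta)|\le K\sqrt{\mathrm{KL}(Q_0\Vert Q_\theta)}$$
*for all small $\theta$ and all $P$ with $\mathrm{KL}(P\Vert Q_0)\le1$. Then*
$$K\ge\frac{\sqrt{D/5}}{d\log(1+L)}.$$

*Proof.* Let $dP/dQ_0$ be bounded. If $\mathrm{KL}(P\Vert Q_0)\le1$, letting $\theta\to0$ gives $\|\mathbb E_Ps\|\le K/\sqrt2$. Otherwise, apply this to the mixture of $P$ and $Q_0$ that gives $P$ weight $1/\mathrm{KL}(P\Vert Q_0)$. In both cases,
$$\|\mathbb E_Ps\|^2\le\tfrac12K^2\big(1+\mathrm{KL}(P\Vert Q_0)^2\big).$$

Take $P_Y=\mathcal N(\rho Y,(1-\rho^2)I_d)$, where $\rho^2=L/(1+L)$ and $Y\sim Q_0$. Then
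$$\mathrm{KL}(P_Y\Vert Q_0)=\tfrac d2\log(1+L)+\tfrac{\rho^2}2(\|Y\|^2-d).$$
Let $a_{ij}$ be the squared norm of the degree-$j$ Hermite component of $s_i$. We have $\sum_ja_{ij}=1$ and $\sum_jja_{ij}\le L$. Mehler's formula and Jensen's inequality give
$$\mathbb E_Y(\mathbb E_{P_Y}s_i)^2=\sum_j\rho^{2j}a_{ij}\ge\rho^{2L}\ge1/e.$$
Summing over $i$ yields
$$D\le\frac{eK^2}2\Big(1+\frac d2+\frac{d^2}4\log^2(1+L)\Big)\le5K^2d^2\log^2(1+L).\qquad∎$$

The Gaussian family has $L=2$ and, by (8), admits $K=5$. So the order $d^2$ is attained.

## V. Examples

### A. Unstable Families

Theorem 1 shows that the following full families are unstable.

1. Any family on $\mathbb R^d$ whose statistics include the quadratic polynomials and one further smooth function.
2. The Fisher–Bingham family on $S^d$, with statistics $z_i$ and $z_iz_j$.
3. The generalized inverse Gaussian family on $(0,\infty)$, with statistics $x$, $1/x$ and $\log x$.
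4. Any family on the two-dimensional torus whose statistics include $\cos x_i$, $\sin x_i$ and one further independent smooth function. Here $D\ge5$, and the torus is not one of the $\mathcal Y_p$.

For an explicit instance, take the statistics $x,x^2,\cos x$ on $\mathbb R$. The statistic $g=\cos x-1+x^2/2$ satisfies $\max(0,x^2/2-2)\le g\le x^4/24$. Set
$$Q_1=\mathcal N(0,1/n),\quad Q_2\propto e^{-n^{3/2}g}Q_1,\quad P=(1-n^{-5/4})Q_1+n^{-5/4}\mathcal N(4,1/n).$$
By Jensen's inequality, $\log\mathbb E_{Q_1}e^{-n^{3/2}g}\in[-1/8,0]$. Hence
$$\mathrm{KL}(Q_1\Vert Q_2)\le\frac1{8\sqrt n},\qquad\mathrm{KL}(P\Vert Q_1)\le8n^{-1/4},\qquad\mathrm{KL}(P\Vert Q_2)\ge6n^{1/4}-\frac18.$$
After rescaling $Q_1$ to be standard, the second moment of $P$ tends to one. A second-moment condition as in [1] therefore does not prevent this failure.

### B. Stable Families Outside the Hypotheses

**Assumption 2 cannot be dropped.** For any $D\ge3$, let $t:\mathbb R\to\mathbb R^D$ be an injective immersion passing through every point of $\mathbb Z^D$. Use the carrier
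$$e^{-\|t\|^2/2}\Big(e^{-x^2}dx+\sum_{n\in\mathbb Z^D}\delta_{t^{-1}(n)}\Big).$$
Under $Q_\theta$, the law of $y=t-\theta$ is proportional to $e^{-\|y\|^2/2}$ times the sum of a translated lattice counting measure and a measure of mass $\sqrt\pi$. Uniformly in $\theta$, its fourth moments are bounded above and its covariance is bounded below. Thus (3) holds with $d=1$ and $D$ arbitrarily large.

**The classification needs $d\ge2$.** Take the statistics $x$ and $x^2+\cos x$ with Lebesgue carrier. After an affine change of variable, each member has density proportional to $e^{-U}$, where $U(0)=U'(0)=0$ and $1\le U''\le3$, and the statistics are spanned by $1,x,U$. The functions satisfying these conditions in the weak sense form a compact set under locally uniform convergence. Dominated convergence then gives (3). However, the curve $(x,x^2+\cos x)$ lies on no conic.

### C. Discussion

Theorem 1 concerns bounds that hold over the whole family. It does not exclude bounds on restricted parameter sets, or bounds whose constants depend on $Q_1$. It also classifies the statistics and not the carrier: multiplying a carrier by a function bounded above and away from zero preserves (3).

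## VI. Conclusion

Under Assumptions 1 and 2, uniform KL stability cannot be extended to a full exponential family with more parameters than the Gaussian family, at any rate of convergence. For $d\ge2$, the extremal statistics are the quadratic forms on $d+1$ explicit spaces. It remains open to classify stable families with fewer parameters, and to describe all stable carriers for the extremal statistics.

## References

[1] J. Pan, Y. Zhang, N. Hu, Z. Chen, J. Wang, and K. Li, "Worst-case optimal $\sqrt\epsilon$-rate stability of KL divergence under perturbations of Gaussian distributions," arXiv:2604.11026, 2026.

[2] Y. Zhang *et al.*, "On the properties of Kullback-Leibler divergence between multivariate Gaussian distributions," in *Proc. NeurIPS*, 2023.

[3] S. Xiao, Y. Zhang, C. Liu, Y. Ding, K. Li, and K. Li, "Relaxed triangle inequality for Kullback-Leibler divergence between multivariate Gaussian distributions," arXiv:2602.02577, 2026.

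[4] Y. Zhang *et al.*, "Kullback-Leibler divergence-based out-of-distribution detection with flow-based generative models," *IEEE Trans. Knowl. Data Eng.*, 2024.

[5] I. Mironov, "Rényi differential privacy," in *Proc. IEEE CSF*, 2017.

[6] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[7] S. Bubeck and R. Eldan, "The entropic barrier: Exponential families, log-concave geometry, and self-concordance," *Math. Oper. Res.*, vol. 44, 2019.

[8] S. Liu, A. Ayoub, F. Sentenac, X. Tan, and C. Szepesvári, "Almost free: Self-concordance in natural exponential families and an application to bandits," in *Proc. NeurIPS*, 2024.

[9] N. H. Kuiper, "Minimal total absolute curvature for immersions," *Invent. Math.*, vol. 10, 1970; see also "Geometry in curvature theory," in *Tight and Taut Submanifolds*, MSRI Publ., vol. 32, 1997.

[10] J. A. Little and W. F. Pohl, "On tight immersions of maximal codimension," *Invent. Math.*, vol. 13, 1971.

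[11] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Program.*, vol. 86, 1999.

[12] L. D. Brown, *Fundamentals of Statistical Exponential Families*. IMS, 1986.

[13] C. Bingham, "An antipodally symmetric distribution on the sphere," *Ann. Statist.*, vol. 2, 1974.

## Appendix: Proofs

### A. Proof of Lemma 1

Steps 1–3 assume stability, and Step 4 proves the converse.

**Step 1. Reversing a perturbation.**

Choose $\delta>0$ and a finite $B\ge\max\{\delta,\omega(\delta,\delta)\}$, and put $a=\delta/B$. Let $Q$ have an interior parameter, and let $s$ be a centered statistic. We claim that
$$\log\mathbb E_Qe^s\le\delta\quad\Longrightarrow\quad\log\mathbb E_Qe^{-as}\le\delta.\tag{9}$$
By (2), the hypothesis gives $-\mathbb E_Ps\le B$ whenever $\mathrm{KL}(P\Vert Q)\le\delta$. If $\mathrm{KL}(P\Vert Q)=k\in(\delta,\infty)$, apply this to $(1-\delta/k)Q+(\delta/k)P$ to get $-a\mathbb E_Ps\le k$. In both cases $-a\mathbb E_Ps-\mathrm{KL}(P\Vert Q)\le\delta$, and (1) proves (9).

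Let $\varphi$ be the log-partition function restricted to a line, up to an affine term. At an interior parameter $\tau$, statement (9) reads
$$\varphi(\tau-r)-\varphi(\tau)+r\varphi'(\tau)\le\delta\ \Longrightarrow\ \varphi(\tau+ar)\le\varphi(\tau)+ar\varphi'(\tau)+\delta.\tag{10}$$

**Step 2. Showing that $\Theta$ is open.**

Otherwise, take a line with $\tau=0$ interior to $\Theta$ and $\tau=1$ in $\Theta\cap\partial\Theta$. Normalize $\varphi'(0)=0$. Then $\varphi$ is continuous and nondecreasing on $[0,1]$, and infinite beyond $1$.

Put $r=2(1-\tau)/a$. As $\tau\uparrow1$, the expression in the hypothesis of (10) is at most
$$r\varphi'(\tau)\le\frac2a\big(\varphi(1)-\varphi(\tau)\big)\to0.$$
Hence $\varphi(2-\tau)<\infty$ for $\tau$ near $1$, a contradiction.

**Step 3. Proving (3).**

For a nonzero centered statistic $s$, let $\varphi(\tau)=\log\mathbb E_Qe^{\tau s}$. Its domain is open, so $\varphi$ tends to infinity at both ends of it. Rescale $s$ so that $\varphi(1)=\delta$. By (9), $\mathbb E_Qe^{a|s|}\le2e^\delta$, which bounds $\mathbb E_Qs^4$ uniformly. It remains to bound $\mathbb E_Qs^2$ from below.

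Put $\tau_0=(1+a)^{-1/2}$. There are two cases.

- If $\varphi'(\tau_0)\le\delta$, then (10) with $\tau=r=\tau_0$ gives $\varphi(1/\tau_0)\le3\delta$. Set $(\tau_1,\tau_2)=(1,1/\tau_0)$.
- If $\varphi'(\tau_0)>\delta$, set $(\tau_1,\tau_2)=((1+\tau_0)/2,1)$.

In both cases $0<\tau_1<\tau_2$, $\varphi(\tau_1)\ge\delta(1-\tau_0)/2$ and $\varphi(\tau_2)\le3\delta$.

Suppose $\mathbb E_Qs^2\to0$ along a sequence of pairs $(Q,s)$, and pass to a subsequence within one case. Then $e^{\tau_1s}$ tends to $1$ in distribution and is bounded in $L^{\tau_2/\tau_1}$. Uniform integrability gives $\varphi(\tau_1)\to0$, a contradiction.

**Step 4. Proving (4).**

Assume that $\Theta$ is open and (3) holds. By the Cauchy–Schwarz inequality, $M=\sqrt\kappa/2$ is admissible. Let $s\ne0$ be centered under $Q$, let $\sigma^2=\mathbb E_Qs^2$, and define $\varphi$ as in Step 3.

The third-moment bound says that $(\varphi'')^{-1/2}$ is $M$-Lipschitz. Therefore
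$$\frac{\sigma^2}{(1+M\sigma|\tau|)^2}\le\varphi''(\tau)\le\frac{\sigma^2}{(1-M\sigma|\tau|)^2},\tag{11}$$
where the upper bound requires $M\sigma|\tau|<1$. Integrating twice gives
$$\frac{\sigma^2\tau^2}{2(1+M\sigma|\tau|)}\le\varphi(\tau)\le\frac{\sigma^2\tau^2}{2(1-M\sigma|\tau|)}.$$
Since $\varphi$ diverges at the ends of its domain, the domain contains all $\tau$ with $M\sigma|\tau|<1$.

If $\varphi(1)\le\epsilon$, the lower bound gives $\sigma\le\sqrt{2\epsilon}+2M\epsilon$. If $\mathrm{KL}(P\Vert Q)\le C$, apply (1) to $\pm\tau s$ with $1/\tau=\sigma(M+1/\sqrt{2C})$. The upper bound gives $|\mathbb E_Ps|\le\sigma(\sqrt{2C}+MC)$. Substitution into (2) proves (4). ∎

### B. Proof of Lemma 2

Fix $Q\in\mathcal E$. For a centered statistic $s$ of variance one, Hölder's inequality and (3) give $\mathbb E_Q|s|\ge\kappa^{-1/2}$. Also $\mathbb E_Q|s|=2\mathbb E_Qs_-\le2\sqrt{Q(s\le0)}$. Thus every statistic $g$ satisfies
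$$Q(g\le\mathbb E_Qg)\ge\frac1{4\kappa}.\tag{12}$$

Next let $f\ge0$ be a nonconstant statistic. For $\tau\ge0$, the distribution proportional to $e^{-\tau f}Q$ lies in $\mathcal E$. Let $\mu(\tau)$ and $v(\tau)=-\mu'(\tau)$ be the mean and variance of $f$ under it. By (11),
$$\mu(\tau)\ge\int_0^\infty\frac{v(\tau)\,dr}{(1+M\sqrt{v(\tau)}\,r)^2}=\frac{\sqrt{v(\tau)}}M.$$
Hence $(1/\mu)'\le M^2$, and
$$\mathbb E_Qe^{-\tau f}=\exp\Big(-\int_0^\tau\mu\Big)\le(1+M^2\tau\mu(0))^{-1/M^2}.$$
Apply Markov's inequality to $f$, and to $e^{-\tau f}$ with $\tau=r/\mu(0)$. For $r\ge1$ this gives
$$Q\big(f/\mathbb E_Qf\notin[1/r,r]\big)\le\frac1r+e(1+M^2r)^{-1/M^2}.\tag{13}$$
The same bound is trivial for positive constants $f$. Fix $r$ so that the right side is less than $1/(12\kappa)$.

The means of members of $\mathcal E$ approximate $\mathbb E_\pi t$. We can therefore choose $Q$ with $\mathbb E_Qg<0$ and with each $\mathbb E_Qf_i$ within a factor of two of $\mathbb E_\pi f_i$. By (12), (13) and a union bound, a sample from $Q$ has all the required properties with positive probability, for $R=2r$. ∎

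### C. Proof of Lemma 3

**Step 1. Proper statistics dominate all others.**

Let $h\ge1$ be a proper statistic, and fix $x_*\in\mathcal X$. The set $A=\{h\le R(h(x_*)+1)\}$ is compact and contains $x_*$. For $g\in W$, put $m=\max_A|g|$. For $y\in\mathcal X$, let
$$\pi=(1-1/h(y))\,\delta_{x_*}+\delta_y/h(y).$$
Then $\mathbb E_\pi h\le h(x_*)+1$. If $|\mathbb E_\pi g|>m$, Lemma 2 applied to $h$ and one of $m\pm g$ gives a point of $A$ where $|g|>m$. This is impossible. Hence $|\mathbb E_\pi g|\le m$, which implies
$$|g(y)|\le2h(y)\max_A|g|.\tag{14}$$

**Step 2. Peak points exist.**

By Assumption 2, such an $h$ exists. By (14), $h_u=h+u^\top t$ is proper for all small $u$. The concave function $u\mapsto\min h_u$ is differentiable almost everywhere. At a point of differentiability its gradient equals $t(x)$ for every minimizer $x$, so the minimizer is unique.

Since $t$ is an immersion, the differentials $dt_i$ span each cotangent space. The parametric form of Sard's theorem then shows that, for almost every $u$, all critical points of $h_u$ are nondegenerate. For a small $u$ with both properties, $h_u-\min h_u$ is a peak function.

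**Step 3. Peak points form an open set.**

Let $f$ be a peak function at $x$. Choose a closed coordinate ball around $x$ on which its Hessian is positive definite. For $x'$ near $x$, Assumption 1 provides $g\in W$ with the same value and gradient as $f$ at $x'$, such that $g\to0$ in $W$ as $x'\to x$.

For $x'$ close enough, $f-g$ has positive definite Hessian on the ball, so it is positive there except at $x'$. Outside the ball, $f$ is bounded away from zero, and (14) with $h=1+f$ gives $f-g\ge f/2$. Thus $f-g$ is a peak function at $x'$.

**Step 4. Local minima are global.**

Let $f$ be a peak function at $x$. Suppose $g\in W$ satisfies $g(x)=0$ and $g\ge0$ near $x$, but $g(y)<0$ for some $y$. Apply Lemma 2 to $\pi=(1-\eta)\delta_x+\eta\delta_y$. It gives a point $x_\eta$ with
$$g(x_\eta)<0,\qquad f(x_\eta)\le R\eta f(y).$$
Since $f$ is proper and vanishes only at $x$, we have $x_\eta\to x$ as $\eta\to0$. This is a contradiction. ∎

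### D. Proof of Lemma 4

Work in a chart $U\subset\mathbb R^d$ around $x_0$ that consists of peak points. For $x\in U$ and $\ell\in\mathbb R^d$, let $F_{x,\ell}\in W$ be determined by
$$F_{x,\ell}(x)=0,\qquad\nabla F_{x,\ell}(x)=0,\qquad\nabla^2F_{x,\ell}(x)=2\ell\ell^\top.\tag{15}$$
It depends smoothly on $(x,\ell)$ and is a quadratic form in $\ell$. Adding any positive multiple of a peak function at $x$ produces a local minimum of value zero. Lemma 3 therefore gives $F_{x,\ell}\ge0$.

**Step 1. Computing the fibers of $(x,\ell)\mapsto F_{x,\ell}$.**

Let $\ell\ne0$ and $F=F_{x,\ell}$. Differentiating (15) in the direction $(v,m)$ shows that the variation of $F$ has the following 2-jet at $x$:
$$\big(0,\ \ -2(\ell^\top v)\ell,\ \ 2(m\ell^\top+\ell m^\top)-\nabla^3F(x)[v]\big).$$
The variation is zero exactly when this jet is zero, which requires $v\perp\ell$.

Since $F\ge0$, its cubic Taylor term vanishes on $\ell^\perp$. By polarization, for $v\perp\ell$ the form $\nabla^3F(x)[v]$ vanishes on $\ell^\perp\times\ell^\perp$. It thus equals $2(m\ell^\top+\ell m^\top)$ for a unique $m$.

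The kernel of the differential therefore has dimension $d-1$ everywhere and projects injectively to the $v$ coordinate. By the constant rank theorem, each fiber is a $(d-1)$-manifold whose projection to $U$ is an immersion.

**Step 2. Taking smooth square roots.**

Choose $\rho>0$ so that $B(x_0,2\rho)\subset U$ and
$$\|\nabla^2F_{x,\ell}(y)-2\ell\ell^\top\|_{\rm op}\le\tfrac12$$
for all unit $\ell$ and all $x,y\in B(x_0,2\rho)$. Put $B=B(x_0,\rho/2)$.

Fix $x\in B$ and a unit vector $\ell$, and write $F=F_{x,\ell}$. The cylinder
$$Z=\{x+v+r\ell:\ v\perp\ell,\ \|v\|<\rho,\ |r|<\rho\}$$
contains $B$ and lies in $B(x_0,2\rho)$. On it, $\partial_\ell^2F\ge3/2$ and $|\partial_\ell F-2r|\le\rho/\sqrt2$. Hence $\Sigma=\{y\in Z:\partial_\ell F(y)=0\}$ is a smooth graph $r=\gamma(v)$ over a ball. In particular, it is connected.

Let $\Sigma_0$ be the set of points of $\Sigma$ where $F=0$ and $\operatorname{rank}\nabla^2F\le1$. It is closed in $\Sigma$ and contains $x$. At $y\in\Sigma_0$, comparing 2-jets gives $F=F_{y,\ell'}$ for some $\ell'\ne0$. By Step 1, the fiber through $(y,\ell')$ projects locally to a $(d-1)$-manifold through $y$ inside $\Sigma_0$. So $\Sigma_0$ is also open in $\Sigma$, and $\Sigma_0=\Sigma$.

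Taylor's formula now gives $F=(r-\gamma(v))^2H$ on $Z$, with $H$ smooth and positive. Thus
$$G_{x,\ell}:=\operatorname{sign}(\partial_\ell F)\sqrt F=(r-\gamma(v))\sqrt H$$
is smooth on $B$. Its gradient is nonzero at each of its zeros, and equals $\ell$ at $x$.

**Step 3. The square roots are linear in $\ell$.**

Fix $x,y\in B$. The function $\ell\mapsto G_{x,\ell}(y)$ on the unit sphere is odd. It is continuous, because $F_{x,\ell}(y)=0$ whenever $\partial_\ell F_{x,\ell}(y)=0$. Its square is a positive semidefinite quadratic form in $\ell$.

If this form had rank at least two, it would be positive on a great circle. But a continuous odd function has a zero on every great circle. So the form equals $(b^\top\ell)^2$ for some $b$. By continuity and oddness, $G_{x,\ell}(y)=\pm b^\top\ell$ with one sign for all $\ell$.

The scalar multiples of the functions $G_{x,\ell}$ therefore form a $d$-dimensional linear space $L_x$ of smooth functions on $B$, all vanishing at $x$. By polarization, the product of any two elements of $L_x$ belongs to $W|_B$.

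We also have
$$G\in L_x,\quad y\in B,\quad G(y)=0\quad\Longrightarrow\quad G\in L_y.\tag{16}$$
Indeed, if $G\ne0$, comparing 2-jets at $y$ gives $G^2=G'^2$ for some $G'\in L_y$. At each point of $B$ we then have $(G,\nabla G)=\pm(G',\nabla G')$; at zeros this follows by comparing the Hessians of the squares. These pairs never vanish and $B$ is connected, so the sign is constant. This proves (16).

**Step 4. Constructing $z$.**

Put $z_i=G_{x_0,e_i}$ for $1\le i\le d$. These functions are coordinates near $x_0$. Choose $x_1\in B$ at which $z_1\ne0$ and $z_2=\dots=z_d=0$. By (16), $z_2,\dots,z_d\in L_{x_1}$. Complete them to a basis of $L_{x_1}$ with a function $z_0$. All products $z_iz_j$, except possibly $z_0z_1$, then lie in $W|_B$.

Since $d\ge2$, we can choose $x_2\in B$ with $z_2(x_2)\ne0$. For suitable $\alpha,\beta$, the functions $z_1-\alpha z_2\in L_{x_0}$ and $z_0-\beta z_2\in L_{x_1}$ vanish at $x_2$. By (16), both belong to $L_{x_2}$, so their product lies in $W|_B$. Expanding it gives $z_0z_1\in W|_B$.

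Finally, $z_0(x_0)\ne0$. Otherwise (16) would give $L_{x_1}=L_{x_0}$, contradicting $z_1(x_1)\ne0$. Hence the ratios $z_i/z_0$ are coordinates near $x_0$, and the $\binom{d+2}2$ products $z_iz_j$ are linearly independent. Since $\dim W=\binom{d+2}2$, their extensions $T_{ij}\in W$ form a basis. ∎

### E. Proof of Proposition 1

The map $z\mapsto zz^\top$ embeds $\mathcal Y_p$, and the statistic $\|z\|^2$ is proper. So both assumptions hold.

Put $J=\operatorname{diag}(I_p,0)$. The function $e^{-z^\top Az}$ is integrable on $\mathcal Y_p$ exactly when the lower right block of $A$, of size $d+1-p$, is positive definite. Thus $\Theta$ is open.

Adding a multiple of $J$ to $A$ leaves the distribution unchanged, and shifts the Schur complement of that block by a multiple of $I_p$. We may therefore take $A$ positive semidefinite and singular. Then $A+J$ is positive definite. Choose linear coordinates $\xi$ in which $A+J=I$ and the first basis vector lies in $\ker A$. In these coordinates, $z^\top Jz\ge\xi_1^2$.

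For a quadratic form $f$ and $k\in\{0,2,4\}$, let
$$I_k(r)=\int_{\mathcal Y_p}f(z)^ke^{-r^2z^\top Az}\,d\nu.$$
This is nonincreasing in $r>0$. Use polar coordinates with radius $r=\sqrt{z^\top Jz}$. For every interval $V\subset(0,\infty)$,
$$\int_{\{r\in V\}}f^ke^{-\|\xi\|^2}d\xi=b\int_Vr^{d+2k}e^{-r^2}I_k(r)\,dr,$$
where the Jacobian factor $b>0$ does not depend on $f$, $k$ or $V$. Taking $V=[1,\infty)$ and $V=(0,1)$ gives
$$c_d\int_{|\xi_1|\ge1}f^ke^{-\|\xi\|^2}d\xi\ \le\ bI_k(1)\ \le\ C_d\int_{\mathbb R^{d+1}}f^ke^{-\|\xi\|^2}d\xi,$$
with positive constants depending only on $d$.

All norms on the space of quadratic forms in $\xi$ are equivalent. Hence, for $f\ne0$,
$$\frac{\mathbb Ef^4}{(\mathbb Ef^2)^2}=\frac{I_4(1)I_0(1)}{I_2(1)^2}$$
is bounded by a constant depending only on $d$. Lemma 1 gives stability.

For the Gaussian family, a centered statistic has the form $s=v^\top X+X^\top HX-\operatorname{Tr}H$, with $X$ standard Gaussian and $H$ symmetric. Normalize $\mathbb Es^2=\|v\|^2+2\|H\|_F^2=1$, and put $\alpha=\sqrt2\|H\|_F\in[0,1]$. Then
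$$|\mathbb Es^3|=|6v^\top Hv+8\operatorname{Tr}H^3|\le\sqrt2(3\alpha-\alpha^3)\le2\sqrt2.$$
So (4) holds with $M=\sqrt2$, which is (8). ∎
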